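# Logarithmic Spectral Learning Rates for Misspecified Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional mean embedding of a Markov chain can be learned at a polynomial rate even when the transition operator maps the reproducing kernel Hilbert space (RKHS) only into an interpolation space of order $\beta<1$. We show that its spectrum cannot. For every $\beta<1$, the minimax rate for an isolated eigenvalue, given $n$ independent transitions, is a power of $\log n$. We find this power for eigenvalues and eigenfunctions, and for general and reversible chains. The centered sample embedding attains it without tuning. Bounded transition densities do not restore polynomial rates, and spectral measures are learned at the exact rate $1/\log\log n$. The upper bounds hold for general bounded kernels, and the lower bounds for periodic Sobolev kernels.

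## 1 INTRODUCTION

A conditional mean embedding (CME) represents a conditional distribution by an operator between RKHSs (Song et al., 2009). When the input and output are consecutive states of a Markov chain, its adjoint is the Koopman operator $P$, and diagonalizing the sample embedding is kernel dynamic mode decomposition (Klus et al., 2020). The quantities sought are then spectral: the leading nontrivial eigenvalue gives the relaxation time, and its eigenfunction identifies the slowest coordinate.

Guarantees for such estimates usually require $P$ to leave the RKHS $\mathcal H_K$ invariant. In that setting Kostic et al. (2023) proved polynomial rates for the eigenvalues and eigenfunctions of reversible chains. Invariance is restrictive, however. For example, the only deterministic dynamics that preserve a Gaussian RKHS are affine (Gonzalez et al., 2021).

Talwai et al. (2022, Section 2.4.2) proposed to require only that $P$ map $\mathcal H_K$ boundedly into an interpolation space $\mathcal H_K^\beta$ with $\beta<1$. They obtained polynomial rates for the operator. Under a Hilbert–Schmidt version of this condition, Li et al. (2022) and Kostic et al. (2023, Appendix D.6) obtained optimal rates, again for the operator. These results give no rate for the spectrum. Kostic et al. (2024, Appendix C.6) point out that existing methods yield no learning bound for an eigenvalue whose eigenfunction lies outside the RKHS. To our knowledge, it has not been asked whether the obstacle lies in the methods or in the data.

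We show that it lies in the data, and we quantify it. For spectral purposes, $n$ independent transitions are worth

$$t=t_n=\Big\lceil \frac{\log\log n}{\log(1/\beta)}\Big\rceil$$

applications of $P$. The minimax errors are those of $t$ steps of the power method or, for reversible chains, of the Lanczos method.

Several ingredients are classical. Our upper bounds use the polynomials of Krylov subspace theory (Kaniel, 1966; Saad, 1980; Winther, 1980). Our lower bounds use banded worst-case matrices as in Nemirovsky (1992), Riesz products and their complex variant (Zygmund, 2002), and random signs on a fine partition as in Ritov and Bickel (1990). The resolution $1/t$ of a spectrum from order $t$ moments appears in Kong and Valiant (2017). The main new step is Lemma 8, which realizes such matrices inside Markov operators that satisfy the source condition, while hiding everything outside their leading $t\times t$ block from the sample.

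## 2 MODEL AND PRELIMINARIES

### 2.1 Problem Statement

Let $P$ be a Markov operator on $\mathcal X$ with invariant probability measure $\nu$. We observe $n$ independent pairs $(x_i,y_i)$, where $x_i\sim\nu$ and $y_i\sim P(x_i,\cdot)$. Put $\Pi g=\int g\,d\nu$ and $A=P-\Pi$. Then $A$ is a contraction on $L^2(\nu)$.

Let $k$ be a measurable kernel with $k(x,x)\le1$ and separable RKHS $\mathcal H_K$. Write $C_{XX}=\mathbb E[k(X,\cdot)\otimes k(X,\cdot)]$ and $C_{XY}=\mathbb E[k(X,\cdot)\otimes k(Y,\cdot)]$. Hats denote empirical versions, and $\hat\mu_X,\hat\mu_Y$ are the empirical mean embeddings. We study

$$\hat A=(\hat C_{XX}+\lambda)^{-1}(\hat C_{XY}-\hat\mu_X\otimes\hat\mu_Y),\qquad \lambda=n^{-1/4}.$$

This is the adjoint of the sample CME, centered to remove the trivial eigenvalue (compare Inzerilli et al., 2023). Let $\hat z$ be its eigenvalue of largest modulus and $\hat\psi$ a corresponding eigenfunction.

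**Definition 2.1.** The *minimax radius* of a loss over a class of chains is the infimum of those $\varepsilon$ for which some estimator has loss at most $\varepsilon$ with probability at least $3/4$ under every chain in the class. The estimator may know $\nu$ and all parameters of the class.

**Remark (Proofs).** The lemmas and Theorem 5 are proved in the appendices.

**Remark (Notation).** We write $(a\otimes b)g=\langle b,g\rangle a$. Norms, inner products and angles of functions refer to $L^2(\nu)$ unless indicated otherwise. The constants $c,C>0$ do not depend on $n$.

### 2.2 Mathematical Preliminaries

As in Talwai et al. (2022), the inclusion $I_\nu:\mathcal H_K\to L^2(\nu)$ is assumed injective. Write $T_\nu=I_\nu I_\nu^*=\sum_i\mu_ie_i\otimes e_i$, where $0<\mu_i\le1$. For $0\le\theta\le1$, the space $\mathcal H_K^\theta$ consists of those $g$ in the closed span of the $e_i$ with

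$$\|g\|_\theta^2=\sum_i\mu_i^{-\theta}\langle g,e_i\rangle^2<\infty .$$

Thus $\mathcal H_K^1=\mathcal H_K$ (Steinwart and Scovel, 2012). We denote the operator norm from $\mathcal H_K^\theta$ to $\mathcal H_K^\vartheta$ by $\|\cdot\|_{\theta\to\vartheta}$, and we put $Q=T_\nu(T_\nu+\lambda)^{-1}$.

**Lemma 1.** Let $\theta,\vartheta\in[0,1]$, let $g\in\mathcal H_K^\theta$, and let $G$ be a bounded operator on $\mathcal H_K^0$. Then

$$\|(I-Q)^{1/2}g\|\le\lambda^{\theta/2}\|g\|_\theta,\qquad \|G\|_{\vartheta\to\vartheta\theta}\le\|G\|^{1-\vartheta}\|G\|_{1\to\theta}^{\vartheta}.$$

### 2.3 Assumptions

Fix $0<\beta<1$ and $0<\rho<z_0<1$.

**Assumption 1.** $\|P\|_{1\to\beta}\le B$ and $\|1\|_\beta\le B$.

**Assumption 2.** $A\psi=z\psi$ for a real $z\ge z_0$ and a unit vector $\psi$, and $R=(I-\psi\otimes\psi)A$ satisfies $\|R\|\le\rho$.

**Assumption 3.** There is $f\in\mathcal H_K$ with $\|f\|_K\le M$ and $z^{-j}A^jf\to\psi$ as $j\to\infty$.

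**Assumption 4** (used only for Theorem 4). The Hilbert–Schmidt norm of $P$ on $L^2(\nu)$ is at most $\Gamma$.

#### 2.3.1 Discussion/Comparison of Assumptions

Assumption 1 is the source condition of Talwai et al. (2022), in the form given by their Lemma 3, together with the presence of constants. We need neither eigenvalue decay nor an embedding into $L^\infty$. Since $\|A\|_{1\to\beta}\le2B$, Lemma 1 gives $\|A\|_{\theta\to\beta\theta}\le(2B)^\theta$, and hence

$$\|A^j\|_{1\to\beta^j}\le(2B)^{1/(1-\beta)}. \tag{1}$$

Assumption 2 isolates the eigenvalue. For a reversible chain it says that $z$ is simple and that the rest of the spectrum of $A$ lies in $[-\rho,\rho]$. Assumption 4 holds when the transition density with respect to $\nu$ is at most $\Gamma$.

Assumption 3 says that some observable in the RKHS, unknown to the estimator, excites the slow mode. It does not put $\psi$ in $\mathcal H_K$. For a reversible chain it reads $\langle f,\psi\rangle=1$. In general it reads $c_\psi(f)=1$ in the following decomposition.

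**Lemma 2.** Suppose Assumption 2 holds. Then $\pi(A)(z-A)=(z-A)\pi(R)$ for every polynomial $\pi$. Every $g\in L^2(\nu)$ satisfies

$$g=c_\psi(g)\psi+(z-A)(z-R)^{-1}g,\qquad z^{-j}A^jg\to c_\psi(g)\psi,$$

where $c_\psi$ is a linear functional with $c_\psi(\psi)=1$ and norm at most $1+2/(z_0-\rho)$.

#### 2.3.2 Example: Periodic Sobolev Kernels

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ and let $\nu$ be uniform. A *periodic Sobolev kernel* is a translation-invariant kernel with Fourier coefficients $\asymp(1+|l|)^{-2s}$, where $s>d/2$. If $s>d$ and $\beta>d/(2s)$, Assumption 1 implies all the hypotheses of Theorem 5 of Talwai et al. (2022), by their Lemmas 3 and 4. The operator is then learned at a polynomial rate.

## 3 TECHNICAL CONTRIBUTIONS

Our main result involves the exponents

$$a=\frac{\log(z_0/\rho)}{\log(1/\beta)},\qquad a_*=\frac{\operatorname{arccosh}(z_0/\rho)}{\log(1/\beta)} .$$

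**Theorem 3.** Consider the following rates.

| Class | Eigenvalue error $\lvert\hat z-z\rvert$ | Eigenfunction error $\sin\angle(\hat\psi,\psi)$ |
|---|---|---|
| Assumptions 1–3 | $(\log n)^{-a}$ | $(\log n)^{-a}$ |
| Assumptions 1–3, reversible | $(\log n)^{-2a_*}$ | $(\log n)^{-a_*}$ |

(i) For $n\ge n_0$, with probability at least $1-8\exp(-n^{1/4}/8)$, the errors of $\hat z$ and $\hat\psi$ are at most $C$ times these rates. Here $C$ and $n_0$ depend only on $\beta,B,\rho,z_0,M$.

(ii) Let $k$ be a periodic Sobolev kernel, let $B\ge1+\|1\|_\beta$, and let $M$ be a sufficiently large constant. Then, for large $n$, the four minimax radii are at least $c$ times these rates.

The rates depend on neither the dimension nor the eigenvalue decay. The estimator uses none of the parameters, and it need not know whether the chain is reversible.

The chains in (ii) have trace norm at most $B$ from $\mathcal H_K$ to $\mathcal H_K^\beta$, so a Hilbert–Schmidt source condition would not help. Their densities are also uniformly bounded below. The next theorem shows that bounding the densities above helps only slightly.

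**Theorem 4.** Add Assumption 4, with $\Gamma\ge4$, to both classes. Then Theorem 3 holds with the rate $t^{-t}$ for the eigenvalue of a reversible chain and $t^{-t/2}$ in the other three cases. The factors $C,c$ are replaced by $C^t,c^t$, and constants may depend on $\Gamma$. The lower bounds already hold for chains with densities in $[c,4]$.

Since $t^{-t}=(\log n)^{-(\log\log\log n+O(1))/\log(1/\beta)}$, these rates are still slower than every power of $n$.

Without an isolated eigenvalue, the natural target for a reversible chain is the spectral measure $\sigma_f$ of a given observable, defined by $\int F\,d\sigma_f=\langle f,F(A)f\rangle$. Let $d_{\rm BL}(\sigma,\sigma')$ be the supremum of $\int F\,d(\sigma-\sigma')$ over 1-Lipschitz $F$ with $|F|\le1$.

**Theorem 5.** Over reversible chains satisfying Assumption 1, the minimax radius for estimating $\sigma_f$ in $d_{\rm BL}$ is $O(1/\log\log n)$, uniformly in $\|f\|_K\le1$. For a periodic Sobolev kernel and $B\ge1+\|1\|_\beta$, there is a fixed $f$ for which it is at least $c/\log\log n$ for large $n$.

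**Remark (The case $\beta=1$).** Under invariance, $\|A^jf\|_K\le(2B)^jM$. Lemmas 1 and 2 then give $\|(I-Q)^{1/2}\psi\|\le C(\rho/z_0)^j+M(2B/z_0)^j\lambda^{1/2}$. Taking $j$ to be a small multiple of $\log n$ and applying Lemma 7 below gives polynomial rates. The behavior therefore changes exactly at $\beta=1$.

### 3.1 Proof of Theorems 3 and 4

Put $q=\rho/z_0$ and $q_*=\rho/(z_0+\sqrt{z_0^2-\rho^2})$. Since $\beta<\beta^t\log n\le1$, we have $q^t\asymp(\log n)^{-a}$ and $q_*^t\asymp(\log n)^{-a_*}$.

#### 3.1.1 Bounding the Bias

The relevant bias is $\eta=\|(I-Q)^{1/2}\psi\|$.

**Lemma 6.** Under Assumptions 1–3, $\eta\le Cq^t$. If the chain is also reversible, then $\eta\le Cq_*^t$. Under Assumptions 1–4, $\eta\le C^tt^{-t/2}$.

#### 3.1.2 Bounding the Variance

**Lemma 7.** Suppose Assumption 2 holds, and that $\eta$ and $\delta=8n^{-1/8}$ are small enough in terms of $z_0-\rho$. With probability at least $1-8\exp(-n^{1/4}/8)$,

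$$|\hat z-z|+\sin\angle(\hat\psi,\psi)\le C(\eta+\delta).$$

For a reversible chain, $|\hat z-z|\le C(\eta^2+\delta)$ on the same event.

Since $\delta$ is negligible against all our rates, Lemmas 6 and 7 prove the upper bounds.

#### 3.1.3 The Lower Bounds

We design chains on the cube $\{\pm1\}^{\{0,\dots,2t\}}$ and transfer them to the torus. Write $\omega_S=\prod_{j\in S}\omega_j$, and use the same notation for other sequences. Call

$$\kappa(\omega,\omega')=1+\sum_{S,S'\ne\emptyset}\kappa_{S,S'}\,\omega_S\,\omega'_{S'}$$

*admissible* if it is nonnegative at all pairs of vertices and $\kappa_{S,S'}=0$ whenever $\max S>\max S'+1$. Its *truncation* $\kappa^0$ is obtained by setting $\omega_j=\omega_j'=0$ for $j\ge t$, and is again admissible.

**Lemma 8.** Let $k$ be a periodic Sobolev kernel, let $0<\epsilon\le1/2$, and put $r_j=1-\epsilon(j+1)^{-2}$. For large $n$ there are trigonometric polynomials $u_0,\dots,u_{2t}$ with $|u_j|\le1$ and the properties below. Only those with $j\ge t$ are random, and $u_0$ does not depend on $n$.

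For every admissible $\kappa$, the function $\kappa(u(x),u(y))$ is the transition density of a Markov operator $P_\kappa$ preserving $\nu$, and:

(a) The functions $\bar u_S=u_S/r_S$ are orthonormal, and $P_\kappa-\Pi=\sum r_S\kappa_{S,S'}r_{S'}\,\bar u_S\otimes\bar u_{S'}$.

(b) $P_\kappa-\Pi$ has trace norm at most 1 from $\mathcal H_K$ to $\mathcal H_K^\beta$.

(c) The law of the sample under $P_\kappa$, averaged over $u$, is within $o(1)$ in total variation of its law under $P_{\kappa^0}$.

(d) Let $(v_0,\dots,v_t)$ be a deterministic unit vector with $v_t^2\le1/2$. Every estimator $\tilde\psi$ satisfies $\sin\angle(\tilde\psi,\sum_jv_j\bar u_j)\ge|v_t|/2$ with averaged probability at least $1/2-o(1)$.

The $o(1)$ terms are uniform in $\kappa$, $v$ and $\tilde\psi$.

For instance, $\kappa=1+b\,\omega_t\omega_t'$ gives the eigenvalue $br_t^2$, while $\kappa^0=1$ for every $b\in[0,1]$. So uniform consistency is impossible if Assumption 3 is dropped.

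**Lemma 9.** For each class in the lower bounds of Theorems 3 and 4, there is an admissible $\kappa$ such that $P_\kappa$ and $P_{\kappa^0}$ belong to the class for every $u$. The isolated eigenvalue of $P_{\kappa^0}$ is $z_0$. The eigenpair of $P_\kappa$ is $(z,\sum_{j\le t}v_j\bar u_j)$, with $z$ and $v$ deterministic and $v_t^2\le1/2$. Moreover, $z-z_0$ and $|v_t|$ satisfy the lower bounds claimed for the eigenvalue and the eigenfunction, respectively.

Suppose an estimator had error below $(z-z_0)/2$ with probability $3/4$ throughout the class. It would distinguish $P_{\kappa^0}$ from the mixture of the $P_\kappa$ with total error probability at most $1/2$, contradicting (c). Part (d) gives the eigenfunction bound. This proves Theorems 3 and 4. ∎

## 4 DISCUSSION

Replacing invariance by boundedness into $\mathcal H_K^\beta$ keeps the learning rate of the operator polynomial, but makes that of its spectrum logarithmic. The cause is (1): each application of $P$ may multiply the order of smoothness by $\beta$, and spectral quantities depend on all powers of $P$.

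Our lower bounds concern independent one-step pairs, the standard sampling model for CMEs. They do not apply to trajectories, in which lagged pairs give direct access to $\langle f,P^jf\rangle$. This suggests using several lags whenever invariance is in doubt. We have also not treated lower bounds for non-periodic kernels, or several isolated eigenvalues at once.

## References

- E. Gonzalez, M. Abudia, M. Jury, R. Kamalapurkar and J. A. Rosenfeld (2021). The kernel perspective on dynamic mode decomposition. arXiv:2106.00106.
- P. Inzerilli, V. Kostic, P. Novelli, K. Lounici and M. Pontil (2023). Consistent long-term forecasting of ergodic dynamical systems. arXiv:2312.13426.
- S. Kaniel (1966). Estimates for some computational techniques in linear algebra. *Math. Comp.* 20.
- S. Klus, I. Schuster and K. Muandet (2020). Eigendecompositions of transfer operators in reproducing kernel Hilbert spaces. *J. Nonlinear Sci.* 30.
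- W. Kong and G. Valiant (2017). Spectrum estimation from samples. *Ann. Statist.* 45.
- V. Kostic, K. Lounici, P. Novelli and M. Pontil (2023). Sharp spectral rates for Koopman operator learning. arXiv:2302.02004.
- V. Kostic, K. Lounici, H. Halconruy, T. Devergne, P. Novelli and M. Pontil (2024). Laplace transform based low-complexity learning of continuous Markov semigroups. arXiv:2410.14477.
- Z. Li, D. Meunier, M. Mollenhauer and A. Gretton (2022). Optimal rates for regularized conditional mean embedding learning. arXiv:2208.01711.
- A. Nemirovsky (1992). Information-based complexity of linear operator equations. *J. Complexity* 8.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Y. Ritov and P. Bickel (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.
- Y. Saad (1980). On the rates of convergence of the Lanczos and the block-Lanczos methods. *SIAM J. Numer. Anal.* 17.
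- L. Song, J. Huang, A. Smola and K. Fukumizu (2009). Hilbert space embeddings of conditional distributions with applications to dynamical systems. *ICML*.
- I. Steinwart and C. Scovel (2012). Mercer's theorem on general domains. *Constr. Approx.* 35.
- P. Talwai, A. Shameli and D. Simchi-Levi (2022). Sobolev norm learning rates for conditional mean embeddings. *AISTATS*; arXiv:2105.07446.
- R. Winther (1980). Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.* 17.
- A. Zygmund (2002). *Trigonometric Series*, 3rd ed. Cambridge University Press.

## A Proofs for Section 2

**Proof of Lemma 1.** The first bound follows from $\lambda/(\lambda+\mu)\le(\lambda/\mu)^\theta$. The second is the three lines theorem applied to $\zeta\mapsto\langle T_\nu^{-\zeta\theta/2}GT_\nu^{\zeta/2}g,g'\rangle$, where $g$ and $g'$ are finite combinations of the $e_i$. ∎

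Under Assumption 1, $A$ preserves $\mathcal H_K^0$, so Lemma 1 applies to polynomials in $A$.

**Proof of Lemma 2.** Put $W=I-\psi\otimes\psi$. Since $(z-A)\psi=0$, we have $(z-A)W=z-A$. Hence $(z-A)R=(z-A)A=A(z-A)$, which gives the first claim.

Next, $R\psi=R^*\psi=0$, so $R$ commutes with $W$, and $W(z-A)=(z-R)W$. Therefore $W$ annihilates $g-(z-A)(z-R)^{-1}g$, which must be a multiple of $\psi$. The remaining claims follow from $\|z-A\|\le2$, $\|R\|\le\rho$ and $A^j(z-A)=(z-A)R^j$. ∎

## B Proofs of the Upper Bounds

**Proof of Lemma 6.** Expand $(z-\rho x)^{-1}=\sum_jc_j\tau_j(x)$. In general we take $\tau_j(x)=x^j$, so that $|c_j|\le Cq^j$. For a reversible chain $R$ is self-adjoint, and we take the Chebyshev polynomials, for which

$$\frac1{z-\rho x}=\frac1{\sqrt{z^2-\rho^2}}\Big(1+2\sum_{j\ge1}\Big(\frac{\rho}{z+\sqrt{z^2-\rho^2}}\Big)^j\tau_j(x)\Big),\qquad |x|\le1 .$$

Then $|c_j|\le Cq_*^j$. In both cases Lemma 2 gives

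$$\psi=f-\sum_jc_jG_jf,\qquad G_j=\tau_j(A/\rho)(z-A)=(z-A)\tau_j(R/\rho),\qquad\|G_j\|\le2 .$$

We claim that $B_j=\|G_j\|_{1\to\beta^{j+1}}$ is bounded in $j$. We have $B_0\le1+2B$, and $G_{j+1}$ equals either $\rho^{-1}G_jA$ or $2\rho^{-1}G_jA-G_{j-1}$. Lemma 1 gives

$$\|G_j\|_{\beta\to\beta^{j+2}}\le2B_j^\beta,\qquad \|G_{j-1}\|_{1\to\beta^{j+2}}\le\|G_{j-1}\|_{\beta^2\to\beta^{j+2}}\le2B_{j-1}^{\beta^2}.$$

Thus $B_{j+1}\le8B\rho^{-1}B_j^\beta+2B_{j-1}^{\beta^2}$, with $B_{-1}=0$. The claim follows because $\beta<1$.

By Lemma 1 and $\beta^t\log n>\beta$,

$$\eta\le Mn^{-1/8}+C\sum_{j\ge0}q^je^{-\beta^{j+1}(\log n)/8}\le Mn^{-1/8}+Cq^t\sum_{i\in\mathbb Z}q^ie^{-\beta^{i+2}/8}\le Cq^t .$$

For a reversible chain the same computation applies with $q_*$.

Now suppose Assumption 4 holds. Fix $j\ge1$ and put $g=(z-R)^{-1}f$. Orthonormalize $g,Rg,\dots,R^jg$ to obtain $g_1,\dots,g_{j+1}$. Let $\pi$ be the characteristic polynomial of the compression of $R$ to the span of $g_1,\dots,g_j$. By the Cayley–Hamilton theorem, $\pi(R)g$ is the component of $R^jg$ orthogonal to this span. The AM–GM inequality then gives

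$$\|\pi(R)g\|=\|g\|\prod_{i=1}^j|\langle g_{i+1},Rg_i\rangle|\le\|g\|(\Gamma^2/j)^{j/2}.$$

If $g,\dots,R^jg$ are dependent, take instead the minimal polynomial of $g$ times a power of $x$, so that $\pi(R)g=0$.

In either case $\pi$ is monic of degree $j$, with all zeros in $|\zeta|\le\rho$. Hence $|\pi(z)|\ge(z_0-\rho)^j$, and the absolute values of its coefficients sum to at most $2^j$. Lemma 2 gives $\pi(z)\psi=\pi(A)f-(z-A)\pi(R)g$. By (1) and Lemma 1,

$$\eta\le C^j\big(j^{-j/2}+e^{-\beta^j(\log n)/8}\big).$$

Take $j=t-\lceil2\log t/\log(1/\beta)\rceil$. Then $\beta^j\log n\ge\beta t^2$ and $j\log j=t\log t-O(\log^2t)$, so $\eta\le C^tt^{-t/2}$. ∎

**Proof of Lemma 7.** The mean of $n$ independent centered Hilbert space vectors of norm at most 2 exceeds $r$ in norm with probability at most $2e^{-nr^2/8}$ (Pinelis, 1994, Theorem 3.5). So, with the stated probability, each of $\hat C_{XX},\hat C_{XY},\hat\mu_X,\hat\mu_Y$ is within $n^{-3/8}$ of its expectation.

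Put $C_\lambda=C_{XX}+\lambda$ and $U=I_\nu C_\lambda^{-1/2}$, so that $UU^*=Q$. The centered cross-covariance operator is $I_\nu^*AI_\nu$. With $E_1=C_\lambda^{-1/2}(\hat C_{XX}-C_{XX})C_\lambda^{-1/2}$, we therefore have

$$\tilde A:=C_\lambda^{1/2}\hat AC_\lambda^{-1/2}=(I+E_1)^{-1}(U^*AU+E_2),$$

where $\|E_1\|\le n^{-1/8}$ and $\|E_2\|\le3n^{-1/8}$. Consequently

$$\|\tilde A-U^*AU\|\le\delta. \tag{2}$$

This step does not use Assumption 2.

Let $\varphi=U^*\psi$ and $\varphi'=U^*A^*\psi$. Since $A=\psi\otimes A^*\psi+R$, we can write $\tilde A=\varphi\otimes\varphi'+\tilde R$ with $\|\tilde R-U^*RU\|\le\delta$. We have $U\varphi=Q\psi$, $\|Q\psi-\psi\|\le\eta$ and $R\psi=R^*\psi=0$. It follows that

$$\|\tilde R\|\le\rho+\delta,\qquad\|\tilde R\varphi\|_K,\ \|\tilde R^*\varphi\|_K\le\eta+\delta,\qquad|\langle\varphi,\tilde R\varphi\rangle_K|\le\eta^2+\delta. \tag{3}$$

On $|\zeta|\ge(z_0+\rho)/2$ the resolvent of $\tilde R$ is uniformly bounded. Such a $\zeta$ is an eigenvalue of $\tilde A$ exactly when $\langle\varphi',(\zeta-\tilde R)^{-1}\varphi\rangle_K=1$, with the inner product extended bilinearly. This is the equation $\zeta=\Phi(\zeta)$, where

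$$\Phi(\zeta)=\langle\varphi',\varphi\rangle_K+\langle\varphi',(\zeta-\tilde R)^{-1}\tilde R\varphi\rangle_K .$$

The first term is $\langle\psi,AQ\psi\rangle=z+O(\eta)$, so $|\Phi(\zeta)-z|\le C(\eta+\delta)$ throughout the region. Every solution thus lies in the disc $|\zeta-z|<(z_0-\rho)/4$. By Rouché's theorem there is exactly one. It is real by symmetry, and it equals $\hat z$.

Its eigenvector is $\varphi+(\hat z-\tilde R)^{-1}\tilde R\varphi$. The image of this vector under $U$ is a multiple of $\hat\psi$ and lies within $C(\eta+\delta)$ of $\psi$. This proves the first claim.

For a reversible chain, $\varphi'=z\varphi$ and $\|\varphi\|_K^2=1-\eta^2$. Hence

$$\Phi(\zeta)=z(1-\eta^2)+\frac z\zeta\Big(\langle\varphi,\tilde R\varphi\rangle_K+\langle\tilde R^*\varphi,(\zeta-\tilde R)^{-1}\tilde R\varphi\rangle_K\Big),$$

which is $z+O(\eta^2+\delta)$ by (3). ∎

**Proof of the upper bound in Theorem 5.** Work on the event of (2). For $0\le j\le t/2$, put

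$$\hat m_j=\langle f,(\hat C_{XX}+\lambda)\hat A^jf\rangle_K=\langle\tilde f,(I+E_1)\tilde A^j\tilde f\rangle_K,\qquad\tilde f=C_\lambda^{1/2}f .$$

This is within $Ct\delta$ of $\langle\tilde f,(U^*AU)^j\tilde f\rangle_K$. The latter equals $\|f\|^2+O(\lambda)$ for $j=0$, and $\langle f,A(QA)^{j-1}f\rangle$ for $j\ge1$.

Now use the identity $A^l-(QA)^l=\sum_{i=1}^l(QA)^{l-i}(I-Q)A^i$, together with (1), Lemma 1 and $\beta^{t/2}\log n\ge\sqrt{\beta\log n}$. This gives

$$\Big|\hat m_j-\int x^j\,d\sigma_f\Big|\le Cte^{-c\sqrt{\log n}} .$$

Let $\hat\sigma$ minimize $\max_{j\le t/2}|\hat m_j-\int x^jd\sigma|$ over nonnegative measures on $[-1,1]$ of mass at most 1. Its moments of order at most $t/2$ differ from those of $\sigma_f$ by at most twice the bound above.

By Jackson's theorem, each test function $F$ is uniformly within $C/t$ of a polynomial of degree at most $t/2$. This polynomial is bounded on $[-1,1]$, so expanding it in Chebyshev polynomials shows that its coefficients have absolute sum at most $C3^t$. Since $3^t$ is at most a power of $\log n$,

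$$d_{\rm BL}(\hat\sigma,\sigma_f)\le C/t+Ct3^te^{-c\sqrt{\log n}}=O(1/t).\qquad∎$$

## C Proofs of the Lower Bounds

**Proof of Lemma 8.**

*Shapes.* Define step functions $\Theta_j:\mathbb R/\mathbb Z\to\{\pm1\}$ with $\Theta_j(x+\tfrac12)=-\Theta_j(x)$ as follows.

- For $j<t$, let $\Theta_j=1$ on $[0,\frac12)$, and put $D_j=\lceil4(j+1)^4/\epsilon^2\rceil$.
- For $j\ge t$, split $[0,\frac12)$ into $n^3$ equal cells, give the cells independent uniform signs, and put $D_j=n^{10}$.

Let $\phi_j$ be the Fejér mean of $\Theta_j$ with multipliers $(1-|l|/D_j)_+$. It has mean zero and degree below $D_j$, and $|\phi_j|\le1$. If there are $m$ cells, the $l$-th Fourier coefficient of $\Theta_j$ is at most $m/|l|$ in modulus, so $\|\phi_j-\Theta_j\|\le2m/\sqrt{D_j}$. This is at most $1-r_j$ for $j<t$, and at most $2n^{-2}$ for $j\ge t$. Hence $\|\phi_j\|\ge r_j$ for all $j\le2t$ when $n$ is large.

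*Frequencies.* Let $L$ be a large constant. Because $\beta^t\log n\le1$, there is a constant $\Lambda$, independent of $n$, with

$$\sum_{j\ge0}\beta^j\big(L(j+1)+\log D_j+4\big)\le\Lambda .$$

Set

$$\ell_0=\frac{3\Lambda}{1-\beta},\qquad\ell_{j+1}=\frac{\ell_j-L(j+1)}\beta-\log D_{j+1}-1,\qquad N_j=\lceil e^{\ell_j}\rceil .$$

The sequence $\beta^j\ell_j$ decreases by at most $\Lambda$ in total. Therefore

$$\beta^{j+1}(\ell_{j+1}-\ell_j)\ge(1-\beta)(\ell_0-\Lambda)-\Lambda\ge\Lambda,$$

and so $\ell_{j+1}-\ell_j\ge\log D_j+4$. We obtain

$$N_{j+1}\ge8D_jN_j,\qquad(D_{j+1}N_{j+1})^\beta\le e^{-L(j+1)}N_j . \tag{4}$$

Define $u_j(x)=r_j\phi_j(N_jx^{(1)})/\|\phi_j\|$, where $x^{(1)}$ is the first coordinate of $x$.

*Part (a).* If a trigonometric polynomial $g$ on the circle has degree below $N$, then $\int F(Nx)g(x)\,dx=\int F\int g$. By (4), $2\sum_{i<j}D_iN_i<N_j$. Removing the highest index repeatedly, we see that $\int u_Su_{S'}\,d\nu$ factorizes over the indices. It equals $r_S^2$ if $S=S'$, and $0$ otherwise.

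The function $p(x,y)=\kappa(u(x),u(y))$ therefore has uniform marginals. Since $\kappa$ is affine in each variable, $p(x,y)$ is an average of values of $\kappa$ at vertices. In particular $p\ge0$. This proves (a).

*Part (b).* If $\max S=j$, the frequencies of $u_S$ lie between $N_j/2$ and $2D_jN_j$ in modulus. Hence $\|u_S\|_\beta\le C(D_jN_j)^{s\beta}$ and $|\langle u_S,f\rangle|\le CN_j^{-s}\|f\|_K$. Also $|\kappa_{S,S'}|\le1$, because $\kappa$ is nonnegative with mean 1.

At most $4^{j+1}$ nonzero terms have $\max S'=j$. By admissibility and (4), the trace norm is at most

$$C\sum_j4^{j+1}(D_{j+1}N_{j+1})^{s\beta}N_j^{-s}\le C\sum_j(4e^{-sL})^{j+1},$$

which is at most 1 for large $L$.

*Part (c).* We have $\kappa\le2^{2t+1}$ on the solid cube, and this is at most a power of $\log n$. Let $\tilde p$ be obtained from $p$ by replacing $u_j$ with $r_j\Theta_j(N_jx^{(1)})$ for $j\ge t$. Each replacement changes $u_j$ by at most $4n^{-2}$ in $L^1$. Thus $\|p-\tilde p\|_{L^1}\le Ct4^tn^{-2}=o(1/n)$, and

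$$\|p^{\otimes n}-\tilde p^{\otimes n}\|_{L^1}=o(1) \tag{5}$$

uniformly in the signs.

Let $\mathcal E$ be the set of samples for which, for each $t\le j\le2t$, the $2n$ numbers $N_jx_i^{(1)},N_jy_i^{(1)}$ lie in distinct cells modulo $\frac12$. On $\mathcal E$, the function $\tilde p^{\otimes n}$ is affine in each sign, so averaging over the signs sets them to zero. The result is $p_0^{\otimes n}$, where $p_0$ is the density of $P_{\kappa^0}$.

Since $p_0$ has uniform marginals and $p_0\le2^{2t+1}$, the set $\mathcal E^c$ has probability at most $Ct4^tn^2\cdot n^{-3}=o(1)$ under $p_0^{\otimes n}$. Together with (5), this gives $\int(p_0^{\otimes n}-\mathbb E\,p^{\otimes n})_+=o(1)$.

*Part (d).* Given a sample, flip the signs of $\Theta_t$ on all cells that the sample does not visit. This is an involution on pairs (sample, signs). It preserves the measure with density $\tilde p^{\otimes n}$ and uniform signs, whose total mass is $1+o(1)$.

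At most $2n$ of the $n^3$ cells keep their sign, so the new function $\bar u_t'$ satisfies $\langle\bar u_t,\bar u_t'\rangle\le0$. The old and new targets then have inner product in $[0,1-v_t^2]$, so the sine of their angle is at least $|v_t|$.

The sine is a metric on lines. Hence the event that $\tilde\psi$ has error below $|v_t|/2$ is disjoint from its image under the involution. By (5), its probability is at most $1/2+o(1)$. ∎

**Proof of Lemma 9.** Fix $\epsilon$ so that $r_0^2>z_0$, and then a small constant $\gamma>0$. For Theorem 3 and Theorem 4, respectively, put

$$h=(1+\omega_0\omega_0')\prod_{j=1}^{t-1}(1+\omega_{j+1}\omega_j'),$$

$$h=(1+\omega_0\omega_0')\Big(1+\tfrac12\operatorname{Im}\prod_{j=1}^{t-1}\big(1+\mathrm i\,t^{-1/2}\omega_{j+1}\omega_j'\big)\Big).$$

The complex product has modulus at most $\sqrt e$, so $0\le h\le4$ in the second case. In both cases $h$ and $h^\top(\omega,\omega')=h(\omega',\omega)$ are admissible. The coefficient of $\omega_{j+1}\omega'_j$ is $\alpha=1$ in the first case and $\alpha=1/(2\sqrt t)$ in the second.

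For general and reversible chains, respectively, take

$$\kappa=\rho h+(1-\rho)+b\,\omega_0\omega_0'+\gamma(\omega_1\omega_0'+\omega_0\omega_t'),$$

$$\kappa=\tfrac\rho2(h+h^\top)+(1-\rho)+b\,\omega_0\omega_0'+\gamma(\omega_1\omega_0'+\omega_0\omega_1').$$

Below we choose $0\le b\le z_0/r_0^2-\rho$. Then $\kappa\ge1-z_0/r_0^2-2\gamma>0$, so $\kappa$ is admissible. For Theorem 4 we also have $\kappa\le4$. These bounds pass to $\kappa^0$ and to the densities, which gives Assumption 4. Assumption 1 follows from Lemma 8(b).

All terms of $\kappa$ have $|S|=|S'|$. By Lemma 8(a), the span of $\bar u_0,\dots,\bar u_t$ therefore reduces $A=P_\kappa-\Pi$. On its orthogonal complement $\|A\|\le\rho$, because $h$ defines a contraction on the cube and $r_S\le1$.

Let $J$ be the matrix of $A$ on this span, with coordinate vectors $\mathsf e_0,\dots,\mathsf e_t$. Then $J_{00}=r_0^2(\rho+b)$ and $J_{10}=w_0:=\gamma r_0r_1$. The same statements hold for $\kappa^0$, whose matrix $J^0$ is $J$ with row and column $t$ set to zero.

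In every case, the block $J'$ on the indices $\ge1$ has norm at most $\rho$. A unit eigenvector $v$ with eigenvalue $z\ge z_0$ satisfies $(v_j)_{j\ge1}=w_0v_0(z-J')^{-1}\mathsf e_1$. After a choice of sign, $|v-\mathsf e_0|\le C\gamma$, and so $v_t^2\le1/2$.

Once Assumption 2 is known, Lemma 2 then gives $c_\psi(\bar u_0)\ge1/2$. So Assumption 3 holds for any $M\ge2\|\bar u_0\|_K$. It remains to verify Assumption 2 and to bound $z-z_0$ and $v_t$ from below. We use that $\prod_jr_j>0$.

*General chains.* Choose $b$ so that $J_{00}=z_0$. The remaining nonzero entries are

$$J_{j+1,j}=w_j=\rho\alpha r_jr_{j+1}\quad(1\le j<t),\qquad J_{0t}=w_t=\gamma r_0r_t .$$

The eigenvalue equations are $zv_{j+1}=w_jv_j$ for $j<t$, and $(z-z_0)v_0=w_tv_t$. They have a solution with $z>z_0$, determined by

$$(z-z_0)z^t=w_0\cdots w_t .$$

Thus $z-z_0=O(q^t)$, so $z^t\le2z_0^t$ for large $n$. It follows that $z-z_0\ge c(\alpha q)^t$ and $v_t\ge v_0(z-z_0)\ge c(\alpha q)^t$, as required for both values of $\alpha$. The matrix $J^0$ is triangular and has the eigenvalue $z_0$.

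For Assumption 2 we must show that $|J^\top y|\le\rho|y|$ whenever $y\perp v$. Since $0\le v_j/v_0\le\gamma q^j/\rho$ for $j\ge1$, the Cauchy–Schwarz inequality gives

$$y_0^2\le C\gamma^2\sum_{j\ge1}(j+1)^{-2}y_j^2 .$$

Since $1-r_j=\epsilon(j+1)^{-2}$, for small $\gamma$ we obtain

$$|J^\top y|^2\le3y_0^2+2\gamma^2y_1^2+\rho^2\sum_{j\ge2}r_jy_j^2\le\rho^2|y|^2 .$$

The same argument applies to $J^0$ and its eigenvector.

*Reversible chains.* Now $J$ is symmetric and tridiagonal, with off-diagonal entries $w_0$ and $w_j=\frac12\rho\alpha r_jr_{j+1}$ for $1\le j<t$. Let $J''$ be its block on the indices $1,\dots,t-1$. Choose $b$ so that

$$J_{00}=z_0-w_0^2\langle\mathsf e_1,(z_0-J'')^{-1}\mathsf e_1\rangle .$$

For small $\gamma$ this lies in $(\rho,z_0]$, so $b$ is in the permitted range. By the Schur complement formula, $z_0$ is an eigenvalue of $J^0$. Let $v^0$ be its unit eigenvector.

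For $\gamma\le\rho/2$, each of $J$ and $J^0$ is a positive rank-one perturbation of a matrix of norm at most $\rho$. All their eigenvalues except the largest thus lie in $[-\rho,\rho]$.

We have $Jv^0=z_0v^0+\xi\mathsf e_t$, where Cramer's rule gives

$$\xi=w_{t-1}v^0_{t-1}=\frac{v_0^0\,w_0\cdots w_{t-1}}{\det(z_0-J'')} .$$

The compression of $J$ to the span of $v^0$ and $\mathsf e_t$ is $\begin{pmatrix}z_0&\xi\\ \xi&0\end{pmatrix}$. Its top eigenvalue $z'$ satisfies $z'(z'-z_0)=\xi^2$ and $z'\le z\le1$, where $z$ is the top eigenvalue of $J$. Hence $z-z_0\ge\xi^2$, and Assumption 2 holds for both chains. Moreover, $\xi v_t=(z-z_0)\langle v,v^0\rangle$ and $\langle v,v^0\rangle\ge1/2$, so $v_t\ge\xi/2$.

For Theorem 4, Hadamard's inequality gives $\det(z_0-J'')\le1$, and so $\xi\ge c^tt^{-t/2}$.

For Theorem 3, let $F$ be the matrix $J''$ with every $w_j$ replaced by $\rho/2$. The trace norm of $F-J''$ is at most $\rho\sum_j(1-r_jr_{j+1})\le C$. Every matrix on the segment from $J''$ to $F$ has norm at most $\rho$. Differentiating $\log\det$ along this segment gives

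$$\det(z_0-J'')\le C\det(z_0-F)=C\,\frac{x_+^t-x_-^t}{x_+-x_-},\qquad x_\pm=\frac{z_0\pm\sqrt{z_0^2-\rho^2}}2 .$$

Therefore $\xi\ge c\,(\rho/(2x_+))^t=cq_*^t$. ∎

**Proof of the lower bound in Theorem 5.** Take $\epsilon=1/2$ and $\kappa=(h+h^\top)/2$, where

$$h=\prod_{j=0}^{2t-1}\Big(1+\frac{\omega_{j+1}\omega_j'}{4r_jr_{j+1}}\Big).$$

This $\kappa$ is symmetric and admissible. By Lemma 8(b), both $P_\kappa$ and $P_{\kappa^0}$ satisfy Assumption 1.

On the span of the $\bar u_j$ they act as tridiagonal matrices with zero diagonal and off-diagonal entries $1/8$, of sizes $l=2t+1$ and $l=t$ respectively. The spectral measure of $\bar u_0$ then has atoms

$$\tfrac14\cos\frac{i\pi}{l+1}\quad\text{with masses}\quad\frac2{l+1}\sin^2\frac{i\pi}{l+1},\qquad1\le i\le l .$$

The atoms for $l=t$ are exactly those for $l=2t+1$ with $i$ even. Consider the atoms for $l=2t+1$ with $i$ odd and angle in $[\pi/3,2\pi/3]$. They carry total mass at least $c$, and each lies at distance at least $c/t$ from the atoms for $l=t$.

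Use the distance to the latter atoms, capped at 1, as a test function. It shows that the two spectral measures of $f=\bar u_0/\|\bar u_0\|_K$ are at least $c/t$ apart in $d_{\rm BL}$. Neither measure depends on the random signs, so Lemma 8(c) and the testing argument of Section 3.1.3 complete the proof. ∎
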